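\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\M{\mathcal{M}}
\def\A{\mathcal{A}}
\def\W{\mathcal{W}}
\def\V{\mathcal{V}}
\def\Hs{\mathcal{H}}
\def\mes{\mathcal{P}}
\def\grid{\mathcal{S}}
\def\d{\mathrm{d}}
\def\eps{\epsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}

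\title{Finite mean field games: a generic one-to-one correspondence with the equilibria of a first order continuous mean field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the equilibria of a first order Mean Field Game (MFG) with those of its entropy penalized approximations by finite MFGs, on grids satisfying the conditions of \cite{HS}. No monotonicity is assumed. The Lagrangian is a smooth uniformly convex function of the velocity, the couplings are regularizing, and the initial density is continuous with compact support. Suppose that the space step is negligible with respect to the entropy parameter. We prove that, for an open and dense set of additive time dependent perturbations of the costs, the finite MFGs eventually have exactly as many equilibria as the continuous one, and that these converge one to one. The condition on the space step is sharp in dimension one: whenever it fails, there is an open set of games with a unique equilibrium whose generic element has at least three discrete equilibria on infinitely many grids. Under the same condition, and for a dense class of regular games, the eigenvalues governing fictitious play converge, and fictitious play has a mesh independent local rate near each linearly stable equilibrium.
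\end{abstract}

\section{Introduction}

The theory of Mean Field Games (MFGs), initiated by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describes Nash equilibria of dynamic games with a continuum of small and identical players. When the dynamics are deterministic one speaks of first order MFGs. An equilibrium is then a probability measure on curves which charges only the optimal responses to its own time marginals. It is unique under suitable monotonicity conditions, but several equilibria may coexist as soon as the players gain from imitating each other.

Games with finitely many states and times, or {\it finite MFGs}, were studied by Gomes, Mohr and Souza in \cite{GMS}. Hadikhanloo and Silva \cite{HS} associated to a first order MFG a finite one with space step $h$, time step $\tau$ and an entropy penalization of size $\eps$. They proved that, if
\begin{equation}\label{intro_conditions}
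\tau\to0,\qquad h/\tau\to 0,\qquad \eps\log(1/h)/\tau\to0,
\end{equation}
then all the limit points of the discrete equilibria are equilibria of the continuous game. They also proved that fictitious play (see \cite{Brown,CH}) solves the finite game when the couplings are monotone. The approximation has since been extended to more general costs and dynamics \cite{GS,GSZ} and to state constraints \cite{GMiS}. For other schemes we refer to \cite{CaS}, and to \cite{MO}, where error bounds are obtained under displacement monotonicity.

Without uniqueness, a statement about limit points leaves two questions open. The finite games might miss some equilibria, and they might have spurious ones. The second concern is real: Gianatti, Mierez and Silva \cite{GMiS} give a state constrained game with a unique equilibrium for which the number of discrete equilibria grows as the grid is refined. For second order MFGs such questions can be treated by linearizing the system at a stable solution, in the sense of Briani and Cardaliaguet \cite{BC}. This was done for finite element approximations of a stationary system by Berry, Ley and Silva \cite{BLS}, using the theory of \cite{BRR}. The argument relies on elliptic regularity. In a first order MFG the value function has shocks, across which the optimal curves jump, and we know of no previous result that counts the equilibria of a scheme in their presence.

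Our main contribution answers both questions for generic games, with no monotonicity or potential structure. We assume that the Lagrangian is a smooth uniformly convex function of the velocity, that the couplings are regularizing and that the initial density is continuous with compact support (see {\bf(H1)} below). We add to the running and terminal costs a perturbation $\theta$ which depends on the state and on time, but not on the population. Theorem \ref{main} states that, for $\theta$ in an open and dense set, the continuous game has a finite odd number $\nu$ of equilibria, and that under \eqref{intro_conditions} each of them is a limit of discrete equilibria. If, in addition,
\begin{equation}\label{intro_new}
h/\eps\to0,
\end{equation}
then on all sufficiently fine grids the finite game has {\it exactly} $\nu$ equilibria, one near each equilibrium of the continuous game. Theorem \ref{sharp} shows that, in dimension one, this conclusion fails for some data along {\it every} sequence of grids which satisfies \eqref{intro_conditions} but not \eqref{intro_new}. Thus $\eps$, which in \cite{HS} may be arbitrarily small, has to be large enough for the grid to resolve the layer of width $\eps$ over which the entropy spreads a shock.

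Our second contribution concerns fictitious play without monotonicity. Under \eqref{intro_conditions} and \eqref{intro_new}, and for a dense class of games that we call regular, we show in Theorem \ref{fp} that the nonzero eigenvalues of the linearized finite best response converge to those of an explicit compact operator. If the spectrum of this operator lies in $\{\mathrm{Re}\,\lambda<1\}$, fictitious play converges locally, with a neighbourhood and a rate which do not depend on the grid.

Both results rest on Proposition \ref{response}, which proves that the derivative of the finite best response converges. This derivative is a covariance under a Gibbs measure on lattice paths, divided by $\eps$. Its limit is the sum of a Gaussian term, as in Laplace's method on path space \cite{Schilder}, and of an integral over the shocks. Several ideas come from other settings. Surface terms of this kind appear in the sensitivity analysis of conservation laws \cite{Ulbrich} and in semi-discrete optimal transport \cite{KMT}. Giles and Ulbrich \cite{GU} proved the convergence of linearized schemes for one dimensional conservation laws when the number of grid points across a shock tends to infinity, which is the analogue of \eqref{intro_new}. Generic oddness is classical for finite games \cite{Harsanyi}, and generic finiteness was conjectured by Bressan and Nguyen \cite[Conjecture 6.1]{BN} for a different class of first order MFGs. Our genericity argument adapts Smale's reduction \cite{Smale} to a map which is only Lipschitz. It uses the negligible sets of \cite{Christensen,HSY} and a study of conjugate points in the spirit of \cite{CMS}.

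The plan is the following. Section \ref{setting} presents the games and the assumptions. Section \ref{asymptotics} studies the finite best response and its derivative. In Section \ref{generic} we define regular games and prove that they are dense. Section \ref{correspondence} contains the main theorem and its application to fictitious play, and Section \ref{spurious} deals with the necessity of \eqref{intro_new}.

\section{The first order MFG problem and its finite approximations}\label{setting}

Fix $T>0$. Let $C^j_b$ be the space of functions on $\R^d$ whose derivatives up to order $j$ are continuous and bounded, normed by the largest of their supremum norms. We regard the set $\mes(\R^d)$ of probability measures as a subset of the dual $(C^2_b)^*$, with the induced distance, and we set
$$
\X:=C([0,T];C^4_b)\times C^4_b,\qquad \Y:=C([0,T];(C^2_b)^*),\qquad \M:=C([0,T];\mes(\R^d))\subseteq\Y .
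$$
An element $c=(a,b)$ of $\X$ is called a {\it cost}. It consists of a running cost $a(x,t)$ and a terminal cost $b(x)$. Spatial derivatives are denoted by $D$ and Fr\'echet derivatives by a prime. A map is called compact if it is continuous and sends bounded sets to relatively compact sets.

The data are $\ell:\R^d\to\R$, $f,g:\R^d\times\mes(\R^d)\to\R$ and $m_0\in\mes(\R^d)$. The following assumption is in force in the whole article.\medskip\\
{\bf(H1)} (i) The function $\ell$ is $C^4$, and $\underline\ell I\le D^2\ell\le\overline\ell I$ for some constants $0<\underline\ell\le\overline\ell$.\smallskip\\
(ii) For $\varphi=f$, $g$, the functions $\varphi(\cdot,m)$ are bounded in $C^4_b$, and there is a function $\delta\varphi$ such that
$$
\varphi(x,m')-\varphi(x,m)=\int_0^1\!\int_{\R^d}\delta\varphi\big(x,m+r(m'-m),y\big)\,\d(m'-m)(y)\,\d r\qquad\forall\;x,\,m,\,m'.
$$
For $0\le i\le4$ and $0\le j\le 2$, the derivatives $D^i_xD^j_y\delta\varphi$ exist, are bounded and are Lipschitz in $(x,m,y)$.\smallskip\\
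(iii) The measure $m_0$ has a continuous and compactly supported density, also denoted by $m_0$.\medskip

For instance, (ii) holds for $\varphi(x,m)=\varphi_0(x,(\varrho*m)(x))$ if $\varphi_0$ and $\varrho$ are bounded together with all their derivatives. Define $F:\M\to\X$ by $F(m):=\big(f(\cdot,m(\cdot)),g(\cdot,m(T))\big)$. Let $F'(m):\Y\to\X$ be the operator which sends $\mu$ to the cost with components $\langle\mu(t),\delta f(x,m(t),\cdot)\rangle$ and $\langle\mu(T),\delta g(x,m(T),\cdot)\rangle$. The maps $F$ and $F'$ are bounded and Lipschitz, and
\begin{equation}\label{F_derivative}
F(m')-F(m)=\int_0^1F'\big(m+r(m'-m)\big)(m'-m)\,\d r .
\end{equation}

\subsection{The continuous game}

For a cost $c=(a,b)$, let
$$
\A^c(\gamma):=\int_0^T\big[\ell(\dot\gamma(t))+a(\gamma(t),t)\big]\d t+b(\gamma(T)),\qquad u^c(x):=\inf\big\{\A^c(\gamma)\;|\;\gamma\in W^{1,2}([0,T];\R^d),\ \gamma(0)=x\big\}.
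$$
A curve attaining the infimum is called a minimizer for $(x,c)$. We set $\Gamma:=C([0,T];\R^d)$ and $e_t(\gamma):=\gamma(t)$.

\begin{definition}
Let $\theta\in\X$. An equilibrium of the game $({\rm MFG}^\theta)$ is a measure $\xi\in\mes(\Gamma)$ with $e_0\sharp\xi=m_0$ such that $\xi$-almost every $\gamma$ is a minimizer for $(\gamma(0),c)$, where $c:=\theta+F(m)$ and $m(t):=e_t\sharp\xi$. We call $m$ the flow and $c$ the cost of the equilibrium.
\end{definition}

For $\theta=0$ this is the notion of equilibrium used in \cite{HS}. Let $H(p):=\sup_{\alpha\in\R^d}\{-p\cdot\alpha-\ell(\alpha)\}$ and $v:=-DH$. Then $v$ is $C^3$, $D\ell(v(p))=-p$ and $D^2H(p)=D^2\ell(v(p))^{-1}$. The {\it characteristic} $(\gamma[y],p[y])$ ending at $y\in\R^d$ is the solution of
\begin{equation}\label{characteristics}
\dot\gamma=v(p),\qquad\dot p=-Da(\gamma,t),\qquad\gamma(T)=y,\qquad p(T)=Db(y).
\end{equation}
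We set $\Xi^c(y):=\gamma[y](0)$ and say that $\gamma[y]$ is {\it nondegenerate} if $D\Xi^c(y)$ is invertible. Since $p(0)=\int_0^TDa(\gamma,t)\d t+Db(y)$, every characteristic satisfies
\begin{equation}\label{translation}
\A^c(\gamma+z)=\A^c(\gamma)+p(0)\cdot z+O(|z|^2)\qquad\forall\;z\in\R^d.
\end{equation}
Let $\Sigma^c$ be the set of points $x$ having a degenerate minimizer or at least three minimizers. Let $J^c$, the {\it shock set}, be the set of points outside $\Sigma^c$ having exactly two minimizers. The next facts are classical (see e.g. \cite[Chapter 6]{CS}).

\begin{lemma}\label{classical}
{\rm(i)} Minimizers exist and are characteristics, and their speed is bounded in terms of $\|Da\|_\infty$ and $\|Db\|_\infty$. Different minimizers for $(x,c)$ have different endpoints and different values of $p(0)$. If $(x_n,c_n)\to(x,c)$, any corresponding sequence of minimizers has a subsequence converging in $C^1$ to a minimizer for $(x,c)$.\smallskip\\
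{\rm(ii)} The function $u^c$ is Lipschitz. Where it is differentiable there is a unique minimizer $\gamma^c_x$, and $p(0)=Du^c(x)$.\smallskip\\
{\rm(iii)} The set $\Sigma^c$ is closed. The pairs $(x,c)$ whose minimizer is unique and nondegenerate form an open set, on which $Du^c(x)$ exists and is continuous.
\end{lemma}
\begin{proof}
Assertion (i) follows from the direct method, the Euler--Lagrange equation and the well-posedness of the differential equations in \eqref{characteristics}. Assertion (ii) follows from (i) and \eqref{translation}. For (iii), combine these with the inverse function theorem, applied to $\Xi^c$ at the endpoints of the minimizers.
\end{proof}

Let $\xi^c$ be the image of $m_0$ under $x\mapsto\gamma^c_x$, and define the {\it best response} $B:\X\to\M$ by $B(c)(t):=e_t\sharp\xi^c$. By Lemma \ref{classical} and the Arzel\`a--Ascoli theorem, $B$ is compact. The map $c\mapsto\xi^c$ is a bijection from the solutions of
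\begin{equation}\label{fixed_point}
c=\theta+K(c),\qquad K:=F\circ B,
\end{equation}
onto the equilibria of $({\rm MFG}^\theta)$. Their flows are the fixed points of $R^\theta(m):=B(\theta+F(m))$.

\subsection{The finite games}

Consider positive sequences $(h_n)$, $(\tau_n)$ and $(\eps_n)$ such that $1/h_n$ and $N_n:=T/\tau_n$ are integers. We omit the index $n$ from $h$, $\tau$, $\eps$ and $N$. Set $t_k:=k\tau$ and $\grid_n:=h\Z^d\cap[-1/h,1/h]^d$, and let $M_{n,0}(x)$ be the $m_0$-measure of the cube of side $h$ centered at $x\in\grid_n$. We will use two assumptions on the grids. The first is that of \cite{HS}.\medskip\\
{\bf(H2)} As $n\to\infty$, we have $\tau\to0$, $h/\tau\to0$ and $\eps\log(1/h)/\tau\to0$.\smallskip\\
{\bf(H3)} As $n\to\infty$, we have $h/\eps\to0$.\medskip

Both hold, for example, if $\tau=T/n$, $\eps=n^{-2}$ and $h=n^{-3}$. We always take $n$ so large that $M_{n,0}\in\mes(\grid_n)$.

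Denote by $\Pi_n$ the affine interpolation in time at the nodes $t_k$, acting on $\Y$ and on the first component of $\X$. These projections have norm one and converge strongly to the identity. A family $(M(t_k))_{0\le k\le N}$ of probability measures is identified with its interpolation, which belongs to $\M_n:=\Pi_n\M$. Following \cite{HS}, an equilibrium of the finite game $({\rm MFG}^\theta_n)$ is a solution $(U,M)$, on $\grid_n\times\{t_0,\dots,t_N\}$, of
\begin{equation}\label{finite_system}
\begin{array}{rl}
{\rm(i)}&\displaystyle U(x,t_k)=\tau a(x,t_k)+\min_{\varpi\in\mes(\grid_n)}\sum_{y\in\grid_n}\varpi(y)\Big[\tau\ell\Big(\frac{y-x}{\tau}\Big)+U(y,t_{k+1})+\eps\log\varpi(y)\Big],\\[14pt]
{\rm(ii)}&\displaystyle M(y,t_{k+1})=\sum_{x\in\grid_n}M(x,t_k)\,\varpi_{x,k}(y),\\[14pt]
{\rm(iii)}&U(\cdot,T)=b,\qquad M(\cdot,0)=M_{n,0},
\end{array}
\end{equation}
where $\varpi_{x,k}$ is the minimizer in (i) and $(a,b)=\theta+F(M)$.

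For a given cost $c=(a,b)$, system \eqref{finite_system} is solved by a Gibbs measure. It will be important to define this measure for every starting point $x\in\R^d$. For $z=(z_0,\dots,z_{N-1})\in(h\Z^d)^N$, let $X_k:=x+z_0+\dots+z_{k-1}$, let $X\in\Gamma$ be the piecewise affine curve with $X(t_k)=X_k$, and set
\begin{equation}\label{gibbs}
\begin{gathered}
\A^c_n(x,z):=\tau\sum_{k=0}^{N-1}\big[\ell(z_k/\tau)+a(X_k,t_k)\big]+b(X_N),\\
U^c_n(x):=-\eps\log\sum_ze^{-\A^c_n(x,z)/\eps},\qquad\PP^c_x(z):=e^{(U^c_n(x)-\A^c_n(x,z))/\eps}.
\end{gathered}
\end{equation}
The minimizer $\varpi_{x,k}(y)$ is proportional to $\exp(-[\tau\ell((y-x)/\tau)+U(y,t_{k+1})]/\eps)$, and the normalizing factors cancel along a path. Hence the optimal Markov chain started at $x\in\grid_n$ has law $\PP^c_x$ conditioned on $\{X_k\in\grid_n\ \forall\,k\}$. Let $\xi^c_n\in\mes(\Gamma)$ be the mixture of these conditioned laws with weights $M_{n,0}(x)$, and define $B_n(c)\in\M_n$ by $B_n(c)(t_k):=e_{t_k}\sharp\xi^c_n$. The map $B_n$ is smooth and has a bounded finite dimensional range. The equilibria of $({\rm MFG}^\theta_n)$ are in bijection with the solutions of
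\begin{equation}\label{fixed_point_n}
c=\theta+K_n(c),\qquad K_n:=F\circ B_n,
\end{equation}
and also with the fixed points in $\M_n$ of $R^\theta_n(M):=B_n(\theta+F(M))$. We identify an equilibrium with its law $\xi^c_n$.

\section{Asymptotic behaviour of the finite best response}\label{asymptotics}

In this section {\bf(H2)} holds and the costs range over a bounded subset of $\X$. The constants $C$ depend only on this set and on the data, and all estimates are meant for $n$ large. A sequence is {\it negligible} if it is $O(e^{-\kappa/\eps})$ for some $\kappa>0$. Expectations and covariances refer to $\PP^c_x$. For a random vector $Y$ we write $\Var Y:=\E|Y-\E Y|^2$ and $\sd Y:=(\Var Y)^{1/2}$. We will use the identity
\begin{equation}\label{two_copies}
\Cov(Y,Z)=\tfrac12\,\E\big[(Y-Y')(Z-Z')^\top\big],
\end{equation}
where $(Y',Z')$ is an independent copy of $(Y,Z)$. It shows in particular that $\sd\phi(Y)\le{\rm Lip}(\phi)\sd Y$.

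The discrete costates are the bounded random vectors
$$
P_k:=\tau\sum_{j=k+1}^{N-1}Da(X_j,t_j)+Db(X_N)\quad(-1\le k<N),\qquad P:=P_{-1}=D_x\A^c_n .
$$
Differentiating \eqref{gibbs} twice in $x$, we obtain
\begin{equation}\label{derivatives_U}
DU^c_n(x)=\E P,\qquad\eps^{-1}\Var P=\E[\Delta_x\A^c_n]-\Delta U^c_n(x)\le C-\Delta U^c_n(x).
\end{equation}

\subsection{Concentration of the Gibbs measures}

\begin{lemma}\label{concentration}
{\rm(i)} Every moment of $\int_0^T|\dot X|^2\d t$ is bounded, uniformly in $x$, $c$ and $n$. The probability that $X$ leaves $[-1/h,1/h]^d$ is negligible, uniformly in $c$ and for $x$ in bounded sets.\smallskip\\
{\rm(ii)} Let $(x_n,c_n)\to(x,c)$. Then $U^{c_n}_n(x_n)\to u^c(x)$. For every $\delta>0$, the $\PP^{c_n}_{x_n}$-probability that $X$ is at uniform distance at least $\delta$ from all the minimizers for $(x,c)$ is negligible. If the minimizer is unique, with costate $p$, then $DU^{c_n}_n(x_n)\to p(0)$.\smallskip\\
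{\rm(iii)} If $(c_n)$ is bounded, then $(B_n(c_n))$ is relatively compact in $\M$. If $c_n\to c$, then $\xi^{c_n}_n\to\xi^c$ narrowly and $B_n(c_n)\to B(c)$.
\end{lemma}
\begin{proof}
Set $\mathcal E:=\A^c_n(x,\cdot)-\min\A^c_n(x,\cdot)$. Comparing with $z=0$, we get $\mathcal E\ge\frac{\underline\ell}{4}\int_0^T|\dot X|^2\d t-C$. Thus
$$
S:=\sum_ze^{-\mathcal E/\tau}\le e^{C/\tau}\Big(\sum_{z_0\in h\Z^d}e^{-\underline\ell|z_0/\tau|^2/4}\Big)^N\le e^{C/\tau}(C\tau/h)^{dN},
$$
and $\eps\log S\to0$ by {\bf(H2)}. Since $\eps\le\tau/4$ for $n$ large, we have $1\le\sum_ze^{-\mathcal E/\eps}\le S$ and $\PP^c_x(\mathcal E\ge r)\le Se^{-3r/(4\eps)}$. Hence, for any fixed $r_0>0$ and $n$ large, uniformly in $x$ and $c$,
\begin{equation}\label{tail}
U^c_n(x)=\min\A^c_n(x,\cdot)+o(1),\qquad\PP^c_x(\mathcal E\ge r)\le e^{-r/(2\eps)}\quad\forall\;r\ge r_0 .
\end{equation}
This gives (i).

In the setting of (ii), $\A^{c_n}_n(x_n,z)=\A^c(X)+o(1)$ uniformly over the paths whose energy $\int_0^T|\dot X|^2\d t$ is below a fixed bound. Translate a minimizer so that it starts at $x_n$, and round its values at the times $t_k$ to $x_n+h\Z^d$. Its difference quotients change by $O(h/\tau)$, so $\limsup\min\A^{c_n}_n(x_n,\cdot)\le u^c(x)$. Curves with bounded energy and initial point form a compact subset of $\Gamma$, on which $\A^c$ is lower semicontinuous. It follows that $\min\A^{c_n}_n(x_n,\cdot)\to u^c(x)$, and that $\mathcal E$ is eventually bounded below by a positive constant on the paths at distance at least $\delta$ from the minimizers. Now (ii) follows from \eqref{tail} and \eqref{derivatives_U}.

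By (i), the sequence $(\xi^{c_n}_n)$ is tight. The map $\xi\mapsto(e_t\sharp\xi)_t$ is continuous from $\mes(\Gamma)$ to $\M$, and $\Pi_n\to I$ uniformly on compact sets, which gives the compactness in (iii). For the convergence, apply (ii) at the grid point nearest to $x$, for almost every $x$, and use dominated convergence.
\end{proof}

Near a shock, the Gibbs measure is a mixture of two measures, each concentrated around one curve.

\begin{lemma}\label{two_wells}
Let $x^*\in J^{c^*}$, and let $O_1$, $O_2$ be open balls with disjoint closures around the endpoints of its two minimizers. Let $\chi^i=(0,b^i)\in\X$, where $b^i\ge0$ vanishes on $O_i$ and is positive on the other ball. There exist a closed ball $V$ centered at $x^*$, an open neighbourhood $\W$ of $c^*$ and a unit vector $\mathbf n$ such that the following holds for $(x,c)\in V\times\W$.\smallskip\\
{\rm(i)} The pair $(x,c+\chi^i)$ has a unique minimizer $\gamma^i_x$, which is nondegenerate and ends in $O_i$. The functions $u^i:=u^{c+\chi^i}$ satisfy $\partial_{\mathbf n}(u^2-u^1)(x)>0$, and the minimizers for $(x,c)$ are the curves $\gamma^i_x$ for which $u^i(x)$ is smallest.\smallskip\\
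{\rm(ii)} If $(x_n,c_n)\to(x,c)$, the total variation of
$$
\PP^{c_n}_{x_n}-\vartheta_n(x_n)\,\PP^{c_n+\chi^1}_{x_n}-(1-\vartheta_n(x_n))\,\PP^{c_n+\chi^2}_{x_n}
$$
is negligible, where $\vartheta_n:=(1+e^{-w_n/\eps})^{-1}$ and $w_n:=U^{c_n+\chi^2}_n-U^{c_n+\chi^1}_n$. Moreover, $w_n\to u^2-u^1$ in $C^1(V)$.
\end{lemma}
\begin{proof}
The only minimizer for $(x^*,c^*+\chi^i)$ is the minimizer for $(x^*,c^*)$ which ends in $O_i$, and $Du^1(x^*)\ne Du^2(x^*)$. Lemma \ref{classical} then gives the first claims in (i), and allows us to assume that all minimizers for $(x,c)$ end in $O_1\cup O_2$. One that ends in $O_i$ is also a minimizer for $(x,c+\chi^i)$, which completes the proof of (i).

For (ii), write $\PP$, $\PP^1$, $\PP^2$ for the three measures and $Z$, $Z^1$, $Z^2$ for their normalizing constants. We have $Z\PP=Z^i\PP^i$ on $\{X_N\in O_i\}$. By Lemma \ref{concentration}(ii), the total variation of $Z\PP-Z^1\PP^1-Z^2\PP^2$ is therefore a negligible multiple of $Z+Z^1+Z^2$. In particular $Z/(Z^1+Z^2)-1$ is negligible. Since $\vartheta_n(x_n)=Z^1/(Z^1+Z^2)$, the first claim follows. The convergence of $w_n$ follows from Lemma \ref{concentration}(ii), applied along arbitrary convergent sequences in $V$.
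\end{proof}

\subsection{Covariance estimates}

We first show that the random path solves the characteristic system up to a noise of variance of order $\eps$.

\begin{lemma}\label{noise}
Assume {\bf(H3)}. There exist maps $v_n$, converging to $v$ in $C^1_{\rm loc}(\R^d;\R^d)$, such that the vectors $W_i:=X_i-x-\tau\sum_{0\le j<i}v_n(P_j)$ satisfy, uniformly in $x$, $c$, $i$ and $k$,
\begin{equation}\label{noise_covariance}
\Cov(W_i,X_k)=\eps\tau\sum_{0\le j<\min\{i,k\}}\E\big[D^2H(P_j)\big]+o(1)\,(\eps+\Var X_k).
\end{equation}
\end{lemma}
\begin{proof}
Set $\sigma:=\sqrt{\eps\tau}$ and $\rho:=\sigma/\tau$. Then $\rho\to0$, and $(h/\sigma)^2=(h/\eps)(h/\tau)\to0$. For $p\in\R^d$, let $\mathsf g_p(y)$ be the probability on $h\Z^d$ proportional to $\exp(-[\tau\ell(y/\tau)+p\cdot y]/\eps)$, and let $\tau v_n(p)$ be its mean. In the variable $w=(y-\tau v(p))/\sigma$, which ranges over a translated lattice of mesh $h/\sigma$, the weights are proportional to
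$$
\exp\Big(-\rho^{-2}\big[\ell(v(p)+\rho w)-\ell(v(p))-\rho D\ell(v(p))\cdot w\big]\Big).
$$
This function is bounded by $e^{-\underline\ell|w|^2/2}$ and converges locally uniformly to $\exp(-\frac12D^2\ell(v(p))w\cdot w)$. By convergence of Riemann sums, the moments of $w$ converge to those of the centered Gaussian law with covariance $D^2H(p)$, and $e^{\underline\ell|w|^2/4}$ has bounded expectation, locally uniformly in $p$. Since $v_n(p)=v(p)+\rho\,\E_{\mathsf g_p}w$ and $Dv_n(p)=-\Cov_{\mathsf g_p}(w,w)$, we get $v_n\to v$ in $C^1_{\rm loc}$.

Denote by $\E^j$ and $\Cov^j$ the expectation and covariance given all the increments other than $z_j$. The conditional law of $z_j$ is proportional to $\exp(-[\tau\ell(z_j/\tau)+\Phi(z_j)]/\eps)$, where $\Phi(z_j):=\tau\sum_{j<i<N}a(X_i,t_i)+b(X_N)$. The function $\Phi$ is defined on $\R^d$, and satisfies $D\Phi(z_j)=P_j$ and $|D\Phi|+|D^2\Phi|\le C$. Let $y^*$ minimize $\tau\ell(\cdot/\tau)+\Phi$ over $\R^d$, and set $p^*:=D\Phi(y^*)$ and $w:=(z_j-y^*)/\sigma$. Then $y^*=\tau v(p^*)$. By Taylor's formula and $\sigma^2/\eps=\tau$, the conditional law is proportional to $e^{O(\tau|w|^2)}\mathsf g_{p^*}$. In view of the Gaussian bound, the moments of $w$ of order at most two under this law and under $\mathsf g_{p^*}$ differ by $O(\tau)$.

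Let $\zeta_j:=z_j-\tau v_n(P_j)$. As $P_j=p^*+O(\sigma|w|)$, we have $\zeta_j=z_j-\tau v_n(p^*)+O(\tau\sigma|w|)$. Therefore
$$
\E^j\zeta_j=O(\tau\sigma),\qquad\Cov^j(\zeta_j,z_j)=\sigma^2\big(\E^j[D^2H(P_j)]+o(1)\big).
$$
Now $\Cov^j(\zeta_j,X_k)$ equals $\Cov^j(\zeta_j,z_j)$ if $j<k$ and vanishes otherwise, and
$$
\Cov(\zeta_j,X_k)=\E\big[\Cov^j(\zeta_j,X_k)\big]+\Cov(\E^j\zeta_j,X_k).
$$
The last term is $O(\tau\sigma\sd X_k)$. Summing over $j<i$ and using $\sigma\sd X_k\le\sqrt\tau\,(\eps+\Var X_k)$, we obtain \eqref{noise_covariance}.
\end{proof}

The normalized variance
$$
\V^c_n(x):=\eps^{-1}\Big(\Var P+\max_k\Var X_k\Big)
$$
can be of order $1/\eps$ near a shock. The next lemma shows that it is nevertheless bounded in the mean.

\begin{lemma}\label{variance}
Assume {\bf(H3)}. For every compactly supported Lipschitz function $\chi\ge0$,
\begin{equation}\label{capacity}
\int_{\R^d}\chi\,\V^c_n\,\d x\le C\int_{\R^d}(\chi+|D\chi|)\,\d x .
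\end{equation}
\end{lemma}
\begin{proof}
Let $s_k:=\sd X_k$. The trace of \eqref{noise_covariance} with $i=k$ gives
$$
s_k^2\le C\eps+\tfrac12s_k^2+Cs_k\,\tau\sum_{0\le j<k}\sd P_j .
$$
Since $P_j=P-\tau\sum_{i\le j}Da(X_i,t_i)$, we have $\sd P_j\le\sd P+C\tau\sum_{i\le j}s_i$. Hence $s_k\le C(\sqrt\eps+\sd P+\tau\sum_{i<k}s_i)$, and Gronwall's lemma yields $s_k^2\le C(\eps+\Var P)$. By \eqref{derivatives_U}, $\V^c_n\le C(C-\Delta U^c_n)$. We multiply by $\chi$, integrate by parts and use that $|DU^c_n|\le C$.
\end{proof}

\begin{corollary}\label{lipschitz}
For $c$, $c'$ in a bounded subset of $\X$, we have $\int\|\gamma^c_x-\gamma^{c'}_x\|_{C^1}\,\d m_0(x)\le C\|c-c'\|$.
\end{corollary}
\begin{proof}
Take any grids satisfying {\bf(H2)} and {\bf(H3)}. Let $(\hat a,\hat b):=c'-c$, $c_r:=c+r(c'-c)$ and $Y:=\tau\sum_{k<N}\hat a(X_k,t_k)+\hat b(X_N)$. Under $\PP^{c_r}_x$,
$$
\big|\partial_rDU^{c_r}_n(x)\big|=\big|\E[D_xY]-\eps^{-1}\Cov(P,Y)\big|\le C\|c-c'\|\,(1+\V^{c_r}_n(x)).
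$$
Integrate with respect to $r\in[0,1]$ and to $m_0$, and use \eqref{capacity}. Lemma \ref{concentration}(ii) and Fatou's lemma give $\int|Du^c-Du^{c'}|\,\d m_0\le C\|c-c'\|$. These gradients are the initial costates, so Gronwall's lemma applied to \eqref{characteristics} concludes the proof.
\end{proof}

Given a nondegenerate characteristic $(\gamma,p)$, consider the compact operator on $\Gamma$ defined by
$$
\mathcal L\eta(t):=-\int_0^tD^2H(p(s))\Big[\int_s^TD^2a(\gamma(r),r)\eta(r)\,\d r+D^2b(\gamma(T))\eta(T)\Big]\d s .
$$
If $\eta=\mathcal L\eta$, then $\eta$ and the bracket solve the linearization of \eqref{characteristics}, and $D\Xi^c(\gamma(T))\eta(T)=\eta(0)=0$. Thus $\eta=0$, and $I-\mathcal L$ is invertible. Acting on each column, we define the Green matrix of $\gamma$ by
$$
G_\gamma(\cdot,t):=(I-\mathcal L)^{-1}\Big[\int_0^{\min\{\cdot,t\}}D^2H(p(r))\,\d r\Big].
$$
It depends continuously on both times and on the characteristic.

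\begin{lemma}\label{one_well}
Assume {\bf(H3)}. Let $(x_n,c_n)\to(x,c)$, where $(x,c)$ has a unique minimizer $\gamma$, which is nondegenerate. Let $t_{i_n}\to s$ and $t_{k_n}\to t$. Then, under $\PP^{c_n}_{x_n}$ and uniformly for $\phi$, $\psi$ in the unit ball of $C^2_b$,
$$
\eps^{-1}\Cov\big(\phi(X_{i_n}),\psi(X_{k_n})\big)\to D\phi(\gamma(s))\cdot G_\gamma(s,t)D\psi(\gamma(t)).
$$
\end{lemma}
\begin{proof}
Let $X'$ be an independent copy of $X$, with costates $P'_j$, and let $Y:=X-X'$. Given $\delta>0$, both paths are within $\delta$ of $\gamma$ outside an event of negligible probability. When they are,
$$
v_n(P_j)-v_n(P'_j)=-D^2H(p(t_j))\Big[\tau\sum_{j<i<N}D^2a(\gamma(t_i),t_i)Y_i+D^2b(\gamma(T))Y_N\Big]+O\Big((\delta+o(1))\Big(\tau\sum_i|Y_i|+|Y_N|\Big)\Big).
$$
Multiply by $Y_{k_n}^\top$ and take expectations. By Lemma \ref{concentration}(i) and the Cauchy--Schwarz inequality, the exceptional event contributes $o(\eps)$. Set $\beta_n:=\eps+\max_k\Var X_k$ and $\eta_n(t_i):=\Cov(X_i,X_{k_n})/\beta_n$, so that $|\eta_n|\le1$. Since $\delta$ is arbitrary, \eqref{two_copies} and \eqref{noise_covariance} give, uniformly in $i$,
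$$
\eta_n(t_i)=\mathcal L_n\eta_n(t_i)+\frac{\eps}{\beta_n}\int_0^{\min\{t_i,t\}}D^2H(p(r))\,\d r+o(1),
$$
where $\mathcal L_n$ is obtained from $\mathcal L$ by replacing the integrals with Riemann sums. In particular, $|\eta_n(t_i)-\eta_n(t_j)|\le C|t_i-t_j|+o(1)$. Consider a subsequence along which $\eps/\beta_n\to\alpha\in[0,1]$. By the Arzel\`a--Ascoli theorem and the invertibility of $I-\mathcal L$, the functions $\eta_n$ converge uniformly to $\alpha G_\gamma(\cdot,t)$ along it.

The number $\alpha$ does not depend on the choice of $(k_n)$. Suppose that $\alpha=0$, and apply the above, along a further subsequence, to indices $k_n$ maximizing $\Var X_k$. Then $\eta_n\to0$, whereas the trace of $\eta_n(t_{k_n})$ is $1-\eps/\beta_n\to1$. This contradiction shows that $\beta_n=O(\eps)$, and hence that $\eps^{-1}\Cov(X_{i_n},X_{k_n})\to G_\gamma(s,t)$. Finally, outside the exceptional event,
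$$
\phi(X_{i_n})-\phi(X'_{i_n})=D\phi(\gamma(s))\cdot Y_{i_n}+O\big((\delta+o(1))|Y_{i_n}|\big),
$$
and likewise for $\psi$. We conclude by \eqref{two_copies}.
\end{proof}

\subsection{Convergence of the derivatives}

\begin{definition}
A cost $c$ is tame if $\Hs^{d-1}(\Sigma^c\cap\supp m_0)=0$, where $\Hs^{d-1}$ is the Hausdorff measure.
\end{definition}

A tame cost may have shocks. At $x\in J^c$ we write $[\,\cdot\,]$ for the difference between the values of a quantity on the two minimizers. For $c$ tame, $s,t\in[0,T]$ and $\phi,\psi\in C^2_b$, define
\begin{equation}\label{Q}
Q^c_{s,t}(\phi,\psi):=\int_{\R^d}D\phi(\gamma^c_x(s))\cdot G_{\gamma^c_x}(s,t)D\psi(\gamma^c_x(t))\,m_0\,\d x+\int_{J^c}\frac{[\phi(\gamma(s))]\,[\psi(\gamma(t))]}{|[p(0)]|}\,m_0\,\d\Hs^{d-1},
\end{equation}
and, for $\hat c=(\hat a,\hat b)\in\X$,
\begin{equation}\label{L}
\big\langle(L^c\hat c)(s),\phi\big\rangle:=-\int_0^TQ^c_{s,t}\big(\phi,\hat a(\cdot,t)\big)\,\d t-Q^c_{s,T}(\phi,\hat b).
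\end{equation}

\begin{proposition}\label{response}
Assume {\bf(H1)}--{\bf(H3)}. Then $\|B'_n(c)\|\le C$ on bounded subsets of $\X$. If $c$ is tame, the integrals in \eqref{Q} converge absolutely, $L^c$ is a bounded operator from $\X$ to $\Y$, and
$$
\|B'_n(c_n)-L^c\Pi_n\|\to0\qquad\mbox{for every sequence }c_n\to c.
$$
\end{proposition}
\begin{proof}
Let $Q^n_{t_i,t_k}(\phi,\psi)$ be the average, with weights $M_{n,0}(x)$, of $\eps^{-1}$ times the covariance of $\phi(X_i)$ and $\psi(X_k)$ under the conditioned law $\PP^{c_n}_x(\,\cdot\,|\,X_j\in\grid_n\ \forall\,j)$. Differentiation of the Gibbs weights gives
\begin{equation}\label{Bn_derivative}
\big\langle(B'_n(c_n)\hat c)(t_i),\phi\big\rangle=-\tau\sum_{k<N}Q^n_{t_i,t_k}\big(\phi,\hat a(\cdot,t_k)\big)-Q^n_{t_i,T}(\phi,\hat b).
\end{equation}
Take indices $i_n$, $k_n$ and functions $\phi$, $\psi$ in the unit ball of $C^2_b$. All the estimates and limits below are uniform in $\phi$ and $\psi$. For $x\in\R^d$ set $q_n(x):=\eps^{-1}\Cov(\phi(X_{i_n}),\psi(X_{k_n}))$, computed under $\PP^{c_n}_x$. Then $|q_n|\le\V^{c_n}_n$.\smallskip

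{\it Step 1: from the grid to the continuum.} Here $(c_n)$ only needs to be bounded. Let $x'$ be the grid point nearest to $x$. Since $|D_x\A^{c_n}_n|\le C$, assumption {\bf(H3)} gives $\PP^{c_n}_{x'}(z)=(1+O(h/\eps))\PP^{c_n}_x(z)$ for all $z$. Translating two paths $X$, $X'$ by $x'-x$ changes $\phi(X_i)-\phi(X'_i)$ by $O(h|X_i-X'_i|)$. Hence \eqref{two_copies} yields $|q_n(x')-q_n(x)|\le C(h/\eps)\V^{c_n}_n(x)$. The conditioning has a negligible effect by Lemma \ref{concentration}(i). Using \eqref{capacity}, we obtain
\begin{equation}\label{sum_integral}
Q^n_{t_{i_n},t_{k_n}}(\phi,\psi)=\int_{\R^d}q_n\,m_0\,\d x+o(1).
\end{equation}
The right hand side is bounded, again by \eqref{capacity}, and the bound on $B'_n$ follows from \eqref{Bn_derivative}.\smallskip

{\it Step 2: convergence outside $\Sigma^c$.} Suppose now that $c_n\to c$, $t_{i_n}\to s$ and $t_{k_n}\to t$. Let $q$ be the measure on the open set $\R^d\setminus\Sigma^c$ against which $m_0$ is integrated in \eqref{Q}. We claim that $\int\zeta q_n\,\d x\to\int\zeta\,\d q$ for every $\zeta\in C_c(\R^d\setminus\Sigma^c)$. By a partition of unity, we may argue near one point $x^*\notin\Sigma^c$. If $x^*$ has a unique minimizer, Lemmas \ref{classical}(iii) and \ref{one_well} show that $q_n$ converges to the density of $q$ uniformly near $x^*$.

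If $x^*\in J^c$, we use the notation of Lemma \ref{two_wells}, take $\zeta$ supported in the interior of $V$, and mark with a superscript $i$ the quantities computed under $\PP^{c_n+\chi^i}_x$. The formula for the covariance of a mixture gives, uniformly on $V$,
$$
q_n=\vartheta_nq^1_n+(1-\vartheta_n)q^2_n+\frac{\vartheta_n(1-\vartheta_n)}{\eps}\,(\E^1-\E^2)\big(\phi(X_{i_n})\big)\,(\E^1-\E^2)\big(\psi(X_{k_n})\big)+o(1).
$$
Let $w:=u^2-u^1$. In $V$, the set $J^c$ is the $C^1$ hypersurface $\{w=0\}$, on which $|Dw|=|[p(0)]|$. We have $\vartheta_n\to\mathbf 1_{\{w>0\}}$ almost everywhere. By Lemma \ref{one_well}, the sum of the first two terms thus converges in $L^1(V)$ to the density of the absolutely continuous part of $q$. For the third term, note that
$$
\frac{\vartheta_n(1-\vartheta_n)}{\eps}=\frac{\partial_{\mathbf n}\vartheta_n}{\partial_{\mathbf n}w_n}.
$$
The denominator converges uniformly to $\partial_{\mathbf n}w>0$. The numerator is nonnegative and converges in the sense of distributions, hence as a measure in the interior of $V$, to $\partial_{\mathbf n}\mathbf 1_{\{w>0\}}$. This last measure is $\partial_{\mathbf n}w/|Dw|$ times the restriction of $\Hs^{d-1}$ to $\{w=0\}$. Finally, $(\E^1-\E^2)(\phi(X_{i_n}))$ converges uniformly to $\phi(\gamma^1_x(s))-\phi(\gamma^2_x(s))$. These limits form a bounded and equicontinuous family as $\phi$ varies, and the same holds for $\psi$. The claim follows.\smallskip

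{\it Step 3: removal of $\Sigma^c$.} By Step 2 and \eqref{capacity}, we have $\int\chi\,\d|q|\le C\|\chi\|_{W^{1,1}}$ for all $\chi$ as in Lemma \ref{variance}. In particular, the integrals in \eqref{Q} converge absolutely. Given $\delta>0$, cover the compact set $\Sigma^c\cap\supp m_0$ by finitely many open balls with centers $x_j$ and radii $r_j\le1$ such that $\sum_jr_j^{d-1}\le\delta$. Let $\chi(x):=\max_j\min\{1,(2-|x-x_j|/r_j)_+\}$, with $\chi=0$ if the set is empty, as it is for $d=1$. Then $\|\chi\|_{W^{1,1}}\le C\delta$, so the integrals of $\chi m_0$ against $q_n$ and $q$ are $O(\delta)$. Step 2 applies to $\zeta=(1-\chi)m_0$. Letting $\delta\to0$ and using \eqref{sum_integral}, we conclude that $Q^n_{t_{i_n},t_{k_n}}\to Q^c_{s,t}$ in the norm of bilinear forms on $C^2_b$.

This holds along every subsequence and for all convergent sequences of nodes. A diagonal argument then shows that $(s,t)\mapsto Q^c_{s,t}$ is continuous and that $\max_{i,k}\|Q^n_{t_i,t_k}-Q^c_{t_i,t_k}\|\to0$. Thus $L^c$ maps $\X$ boundedly into $\Y$. Expanding $\Pi_n\hat a$ in hat functions, we also see that
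$$
\int_0^TQ^c_{s,t}\big(\phi,\Pi_n\hat a(\cdot,t)\big)\,\d t=\tau\sum_{k<N}Q^c_{s,t_k}\big(\phi,\hat a(\cdot,t_k)\big)+o(1)\|\hat c\|,
$$
uniformly in $s$. Comparing \eqref{L} with \eqref{Bn_derivative} completes the proof.
\end{proof}

\begin{corollary}\label{strict}
Let $c$ be tame and $\eta>0$. There exists $r>0$, independent of the grids, with the following properties.\smallskip\\
{\rm(i)} For any grids satisfying {\bf(H2)}--{\bf(H3)} and $n$ large, $\|B'_n(c')-L^c\Pi_n\|\le\eta$ whenever $\|c'-c\|\le r$.\smallskip\\
{\rm(ii)} We have $\|B(c')-B(c'')-L^c(c'-c'')\|\le\eta\|c'-c''\|$ whenever $c'$ and $c''$ are within $r$ of $c$.\smallskip\\
Consequently, $B'(c)=L^c$ and $K'(c)=F'(B(c))L^c$. These operators are compact and depend continuously on the tame cost $c$.
\end{corollary}
\begin{proof}
There is $r>0$ such that the inequality in (i) holds for all parameters with $\tau+h/\tau+h/\eps+\eps\log(1/h)/\tau\le r$ and all $\|c'-c\|\le r$. Otherwise we could form a sequence contradicting Proposition \ref{response}. This proves (i). Integrating along a segment and letting $n\to\infty$ gives (ii), by Lemma \ref{concentration}(iii). The last assertions follow from (ii), from \eqref{F_derivative} and from the fact that the derivative of a compact map is compact.
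\end{proof}

\section{Regular games}\label{generic}

\begin{definition}\label{regular}
An equilibrium with flow $m$ and cost $c$ is regular if $c$ is tame and $1$ is not an eigenvalue of the compact operator $\Lambda:=L^cF'(m)$ on $\Y$. We say that $\theta\in\X$, or the game $({\rm MFG}^\theta)$, is regular if all its equilibria are regular.
\end{definition}

Since $\Lambda$ and $K'(c)$ have the same nonzero eigenvalues, the spectral condition means that $I-K'(c)$ is invertible. Our aim is to prove that regular games are dense. We first show that $\Sigma^c$ is described by conditions of codimension two.

For pairwise distinct points $y^1,y^2,y^3\in\R^d$, let
$$
\Theta_1(y^1,y^2,y^3,c):=\Big(\Xi^c(y^i)-\Xi^c(y^3),\ \A^c(\gamma[y^i])-\A^c(\gamma[y^3])\Big)_{i=1,2}\in\R^{2d+2}.
$$
For $y\in\R^d$ and a unit vector $\varsigma$, let $(\eta_j,q_j)$ be the $j$-th derivative at $s=0$ of $(\gamma[y+s\varsigma],p[y+s\varsigma])$, and let
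$$
\Theta_2(y,\varsigma,c):=\big(\eta_1(0),\ q_1(0)\cdot\eta_2(0)\big)\in\R^{d+1}.
$$
We write both maps as $\Theta_i(\mathbf z,c)$. The variable $\mathbf z$ ranges over a manifold of dimension $3d$ or $2d-1$. In both cases, this dimension minus that of the target is $d-2$.

\begin{lemma}\label{transversality}
{\rm(i)} If $c$ is not tame, then $\Hs^{d-1}(\{\Theta_i(\cdot,c)=0\})>0$ for $i=1$ or $i=2$.\smallskip\\
{\rm(ii)} The maps $\Theta_i$ are $C^1$. At each zero, the partial derivative in $c$, restricted to compactly supported costs, is onto.
\end{lemma}
\begin{proof}
Three minimizers from the same point give a zero of $\Theta_1$. Let $\gamma[y]$ be a degenerate minimizer from $x$, and let $\varsigma$ be a unit vector in the kernel of $D\Xi^c(y)$, so that $\eta_1(0)=0$. Write $\gamma_s:=\gamma[y+s\varsigma]$, $p_s:=p[y+s\varsigma](0)$ and $x_s:=\gamma_s(0)=x+\frac{s^2}{2}\eta_2(0)+O(s^3)$. By \eqref{translation}, the curve $\gamma_s+x-x_s$, which starts at $x$, has action $\mathcal J(s)+O(s^4)$, where $\mathcal J(s):=\A^c(\gamma_s)+p_s\cdot(x-x_s)$. The first variation formula gives $\partial_s\A^c(\gamma_s)=p_s\cdot\partial_sx_s$, so
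$$
\mathcal J'(s)=\partial_sp_s\cdot(x-x_s)=-\tfrac{s^2}{2}\,q_1(0)\cdot\eta_2(0)+O(s^3).
$$
Minimality for both signs of $s$ forces $q_1(0)\cdot\eta_2(0)=0$. Thus $\Sigma^c$ is contained in the union of two locally Lipschitz images of the zero sets, which proves (i).

For $j\le3$, the map $(\gamma,c)\mapsto D^ja(\gamma(\cdot),\cdot)$ is $C^1$ from $\Gamma\times\X$ to the continuous functions on $[0,T]$, and $(y,c)\mapsto D^jb(y)$ is $C^1$. The implicit function theorem, applied to the integral form of \eqref{characteristics} and of its first two variations, shows that the maps $\Theta_i$ are $C^1$.

Along a characteristic, consider the forced system
\begin{equation}\label{forced}
\dot\eta=-D^2H(p)q,\qquad\dot q=-D^2a(\gamma,t)\eta-\omega(t),\qquad\eta(T)=q(T)=0 .
\end{equation}
For any $\delta\in(0,T)$, every value of $\eta(0)$ is attained by a continuous force $\omega$ compactly supported in $(T-\delta,T)$. Indeed, take a solution $(\eta^0,q^0)$ of the unforced equations with the desired value $\eta^0(0)$. Since $D^2H$ is positive definite, there is $q\in C^1$, equal to $q^0$ on $[0,T-\delta/2]$ and to $0$ near $T$, such that $\int_0^TD^2H(p)q\,\d t=\eta^0(0)$. We then define $\eta$ and $\omega$ by \eqref{forced}.

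We perturb $a$ by functions $\hat a$ supported in a thin tube around $\{(\gamma(t),t)\,|\,T-\delta<t<T\}$, and equal near this arc to a homogeneous polynomial in $x-\gamma(t)$ with continuous coefficients. In degree $0$, the characteristic is unchanged and its action varies arbitrarily. In degree $1$, the variation of the characteristic solves \eqref{forced} with an arbitrary force, so $\Xi^c(y)$ varies arbitrarily. For $\delta$ small, the three curves in $\Theta_1$ have disjoint tubes. This proves (ii) for $\Theta_1$.

For $\Theta_2$, choose $\delta$ such that $\eta_1\neq0$ on $[T-\delta,T]$. In degree $2$, the pair $(\gamma,p)$ is unchanged and the variation of $(\eta_1,q_1)$ solves \eqref{forced} with $\omega=D^2\hat a\,\eta_1$. In degree $3$, both $(\gamma,p)$ and $(\eta_1,q_1)$ are unchanged and the variation of $(\eta_2,q_2)$ solves \eqref{forced} with $\omega=D^3\hat a[\eta_1,\eta_1]$. In both cases $\omega$ is arbitrary, because the gradient of a homogeneous polynomial at a nonzero point can be prescribed. At a zero of $\Theta_2$ we have $q_1(0)\ne0$, since $\eta_1(0)=0$ and $\eta_1(T)\neq0$. Hence the derivative is onto.
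\end{proof}

The Sard--Smale theorem does not apply to $I-K$, which we only know to be locally Lipschitz, and differentiable at tame costs. We use instead a finite dimensional Lipschitz reduction.

\begin{proposition}\label{dense}
Under {\bf(H1)}, the regular $\theta$ are dense in $\X$.
\end{proposition}
\begin{proof}
Fix $\theta^*\in\X$, and let $\X_0$ be the closure in $\X$ of the compactly supported costs. It is a separable Banach space. We call a Borel set $S\subseteq\X_0$ {\it thin} if there is a nonzero finite dimensional subspace $E$ such that $\{e\in E\,|\,\theta'+e\in S\}$ is Lebesgue null for every $\theta'\in\X_0$. As in \cite{Christensen,HSY}, a countable union of thin sets $S_j$ has empty interior. Indeed, let $e_j$ be independent and uniformly distributed in the balls of radius $2^{-j}\delta$ of the corresponding subspaces. By Fubini's theorem, $\theta'+\sum_je_j$ almost surely avoids every $S_j$.\smallskip

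{\it Step 1: localization.} Let $\chi\in C^\infty_c(\R^d)$ satisfy $0\le\chi\le1$, $|D\chi|\le1$ and $\chi=1$ on a large ball. For $k\in\X_0$ set
$$
K_0(k):=\chi K(\theta^*+k),\qquad\Psi(k):=k-K_0(k).
$$
Since $K_0$ is compact, $\Psi$ maps closed bounded sets to closed sets. We call $k$ {\it bad} if $\theta^*+k$ is not tame, and {\it critical} if $\theta^*+k$ is tame and $\Psi'(k)$ is not invertible.

Let $\hat\theta\in\X_0$ with $\|\hat\theta\|\le1$, and consider an equilibrium of $({\rm MFG}^{\theta^*+\hat\theta})$ with flow $m$ and cost $c$. Set $k:=\hat\theta+\chi F(m)$. The gradients of $c$ and of $\theta^*+k$ are bounded independently of $\chi$, $\hat\theta$ and $m$. If the ball is large enough, the minimizers of both costs starting in $\supp m_0$ therefore stay in its interior, where the costs agree. Hence they have the same minimizers, and $\Psi(k)=\hat\theta$. If $k$ is not bad, then $c$ is tame and $L^{\theta^*+k}\hat c=L^c\hat c=L^c(\chi\hat c)$ for all $\hat c$. If moreover $\mu=L^cF'(m)\mu$ with $\mu\neq0$, then $\chi F'(m)\mu$ is a nonzero element of the kernel of $\Psi'(k)$. So the equilibrium is regular unless $k$ is bad or critical. It remains to cover the images under $\Psi$ of the bad and critical points by countably many thin sets.\smallskip

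{\it Step 2: reduction.} Let $c$, $c'$ lie in a bounded set, and write $m_r:=(1-r)B(c)+rB(c')$ and $\gamma_{x,s}:=(1-s)\gamma^c_x+s\gamma^{c'}_x$. The first component of $K(c')-K(c)$ at time $t$ is
$$
\int_{\R^d}\int_0^1\!\!\int_0^1D_y\delta f\big(\cdot,m_r(t),\gamma_{x,s}(t)\big)\cdot\big(\gamma^{c'}_x(t)-\gamma^c_x(t)\big)\,\d s\,\d r\,\d m_0(x),
$$
and the second is analogous. By {\bf(H1)} and Corollary \ref{lipschitz}, their spatial derivatives up to order four are bounded and Lipschitz in space and time, with constants $C\|c-c'\|$. So, on any open ball $\W\subseteq\X_0$, the quotients $(K_0(k)-K_0(k'))/\|k-k'\|$ form a relatively compact set of costs with a common compact support. Given $\eta\in(0,1/2]$, there is then a bounded finite rank operator $\Pi$ on $\X_0$ such that $K_1:=(I-\Pi)K_0$ is $\eta$-Lipschitz on $\W$. One can take interpolation in time, followed by a Fej\'er sum on a large cube, with smooth cutoffs.

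The map $I-K_1$ is bi-Lipschitz from $\W$ onto an open set. Let $E$ be a nonzero finite dimensional subspace containing the range of $\Pi$, and fix $\theta'\in\X_0$. The map $k(e):=(I-K_1)^{-1}(\theta'+e)$ is defined on an open subset of $E$, its range is $\W\cap\Psi^{-1}(\theta'+E)$, and
\begin{equation}\label{reduction}
\|k(e)-k(e')-(e-e')\|\le2\eta\|e-e'\|,\qquad\Psi(k(e))=\theta'+\psi(e),\quad\mbox{where }\ \psi(e):=e-\Pi K_0(k(e)).
\end{equation}
The map $\psi$ is Lipschitz with values in $E$, so it sends null sets to null sets.\smallskip

{\it Step 3: bad points.} Let $\Theta(\mathbf z,k):=\Theta_i(\mathbf z,\theta^*+k)$, with $i=1$ or $2$, and let $A$ be its partial derivative in $k$ at some zero. By Lemma \ref{transversality}(ii), there is a subspace $E_0$ which $A$ maps bijectively onto the target, say with $|Ae|\ge\lambda\|e\|$ on $E_0$. Fix $\eta\le1/2$ such that $2\eta(1+\|A\|)\le\lambda/2$. Choose a neighbourhood $V\times\W$ of the zero, with $V$ compact and $\W$ an open ball, on which $\Theta$ is Lipschitz and $\|\partial_k\Theta-A\|\le\eta$. Apply Step 2 with a subspace $E=E_0\oplus E_1$.

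If $(\mathbf z,e)$ and $(\mathbf z',e')$ are zeros of $\Theta(\cdot,k(\cdot))$, then \eqref{reduction} gives $|A(e-e')|\le C|\mathbf z-\mathbf z'|+\frac\lambda2\|e-e'\|$. Writing $e=e_0+e_1$, we deduce that
$$
\|e_0-e'_0\|\le C\big(|\mathbf z-\mathbf z'|+\|e_1-e'_1\|\big).
$$
The zero set is thus a Lipschitz graph over a subset of $V\times E_1$, which has dimension $\dim E+d-2$. Hence it is $\Hs^{\dim E+d-1}$-null. By Eilenberg's inequality \cite[2.10.25]{Federer}, which bounds the integral over $e$ of the $\Hs^{d-1}$-measure of the sections by a multiple of this measure, we get
\begin{equation}\label{sections}
\Hs^{d-1}\big(\{\mathbf z\in V\;|\;\Theta(\mathbf z,k(e))=0\}\big)=0\qquad\mbox{for almost every }e.
\end{equation}

Let $\W'\subseteq\W$ be a closed concentric ball. Let $\mathcal N_j$ be the set of $k\in\W'$ for which $\{\mathbf z\in V\,|\,\Theta(\mathbf z,k)=0\}$ has $(d-1)$-dimensional Hausdorff content at least $1/j$. It is closed, because an open cover of this compact set also covers the sets corresponding to nearby $k$. So $\Psi(\mathcal N_j)$ is closed, and it is thin by \eqref{reduction} and \eqref{sections}. By separability, countably many sets $V\times\W'$ cover the zeros of the two maps. By Lemma \ref{transversality}(i), the corresponding sets $\mathcal N_j$ cover the bad points. Denote by $S$ the union of their images.\smallskip

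{\it Step 4: critical points.} Let $\W'$ be any closed ball, and let $\mathcal C$ be the closure of the set of critical points in $\W'$. By the continuity statement in Corollary \ref{strict}, each point of $\mathcal C$ is bad or critical. So the Borel set $\Psi(\mathcal C)\setminus S$ consists of images of critical points of $\W'$. Apply Step 2 in a larger open ball, with $\eta=1/2$. If $k(e)$ is critical, then $\psi$ is differentiable at $e$, and $\psi'(e)$ is the restriction to $E$ of $\Psi'(I-K'_1)^{-1}$, the derivatives being taken at $k(e)$. By the Fredholm alternative there is $\hat k\ne0$ with $\Psi'\hat k=0$. The nonzero vector $(I-K'_1)\hat k=\Pi K'_0\hat k$ belongs to $E$ and to the kernel of $\psi'(e)$. By the area formula \cite[3.2.3]{Federer}, a Lipschitz map sends the set where its Jacobian vanishes to a null set. Hence $\Psi(\mathcal C)\setminus S$ is thin. Taking a sequence of balls $\W'$ which exhausts $\X_0$ finishes the proof.
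\end{proof}

\section{Equilibria of the finite MFGs and of the first order MFG}\label{correspondence}

\subsection{The one-to-one correspondence}

We need one last lemma, which states that a single operator linearizes all the best response maps.

\begin{lemma}\label{linearization}
Consider an equilibrium of $({\rm MFG}^{\theta^*})$ with flow $m^*$ and tame cost $c^*$, and let $\Lambda:=L^{c^*}F'(m^*)$. For every $\eta>0$ there is $r>0$ such that
\begin{equation}\label{uniform_linearization}
\|R^\theta(M)-R^\theta(M')-\Lambda(M-M')\|\le\eta\|M-M'\|
\end{equation}
whenever $\|\theta-\theta^*\|\le r$ and $M,M'\in\M$ are within $r$ of $m^*$. For any grids satisfying {\bf(H2)}--{\bf(H3)} and $n$ large, the same inequality, with the same $r$, holds for $R^\theta_n$ and $M,M'\in\M_n$.
\end{lemma}
\begin{proof}
The first assertion follows from Corollary \ref{strict}(ii) and \eqref{F_derivative}. In the same way, Corollary \ref{strict}(i) gives the inequality for $R^\theta_n$, with $\eta/2$ in place of $\eta$ and $L^{c^*}\Pi_nF'(m^*)$ in place of $\Lambda$. The operator $F'(m^*)$ acts on each time separately, through operators which are norm continuous in time. Therefore
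\begin{equation}\label{commutator}
\|\Pi_nF'(m^*)-F'(m^*)\Pi_n\|\to0 .
\end{equation}
Since $\Pi_n(M-M')=M-M'$, the result follows.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Assume {\bf(H1)}. There exists an open and dense set $\mathcal O\subseteq\X$, which contains every regular $\theta$ and does not depend on the grids, such that the following holds for all $\theta\in\mathcal O$.\smallskip\\
{\rm(i)} The game $({\rm MFG}^\theta)$ has a finite odd number of equilibria $\xi^1,\dots,\xi^\nu$.\smallskip\\
{\rm(ii)} Under {\bf(H2)}, for each $j$ there are equilibria $\xi^j_n$ of $({\rm MFG}^\theta_n)$ such that the whole sequence $(\xi^j_n)$ converges narrowly to $\xi^j$.\smallskip\\
{\rm(iii)} Under {\bf(H2)} and {\bf(H3)}, for all $n$ large enough $({\rm MFG}^\theta_n)$ has exactly $\nu$ equilibria, namely $\xi^1_n,\dots,\xi^\nu_n$. Moreover, if $m^j$ and $c^j$ are the flow and the cost of $\xi^j$, and $M^j_n\in\M_n$ is the flow of $\xi^j_n$, then
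\begin{equation}\label{cea}
\|M^j_n-m^j\|\le C\,\|B_n(c^j)-B(c^j)\|,
\end{equation}
with $C$ independent of $n$.
\end{theorem}
\begin{proof}
Let $\theta^*$ be regular. At any of its equilibria, apply Lemma \ref{linearization} with $\eta\|(I-\Lambda)^{-1}\|\le1/2$. For $\theta$, $M$ and $M'$ as in that lemma, we get
\begin{equation}\label{stability}
\|M-M'\|\le C\,\big\|(M-R(M))-(M'-R(M'))\big\|.
\end{equation}
Here $R=R^\theta$ or, under {\bf(H2)}--{\bf(H3)} and for $n$ large, $R=R^\theta_n$. In particular, the fixed points of $\theta^*+K$ are isolated. Since $K$ is compact with bounded range, they form a compact set, so there are finitely many of them, say $c^{*,1},\dots,c^{*,\nu}$. We take $r$ to be the smallest of the corresponding radii.

We use the Leray--Schauder degree \cite[Section 8]{Deimling}. The degree of $I-\theta^*-K$ on a large ball is $1$. On a small ball around a zero where the derivative exists and is invertible, it is $\pm1$. By additivity, $\nu$ is odd. Choose small open balls $\mathcal B^j$ centered at $c^{*,j}$, with disjoint closures, such that $B(\mathcal B^j)$ is within $r/2$ of $B(c^{*,j})$. By compactness, there is $r'\in(0,r]$ such that $\|c-\theta^*-K(c)\|\ge r'$ outside $\bigcup_j\mathcal B^j$.

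Let $\|\theta-\theta^*\|<r'$. Then \eqref{fixed_point} has no solution outside the balls $\mathcal B^j$, and the degree of $I-\theta-K$ on each of them is $\pm1$. So each $\mathcal B^j$ contains a solution $c^j$, which is unique by \eqref{stability}. Define $\mathcal O$ as the union of these neighbourhoods over all regular $\theta^*$. It is open, it is dense by Proposition \ref{dense}, and (i) holds.

Now assume {\bf(H2)}, and suppose that, along some subsequence,
\begin{equation}\label{homotopy}
c_n=\theta+s_nK_n(c_n)+(1-s_n)K(c_n),\qquad s_n\in[0,1].
\end{equation}
The sequence $(c_n)$ is bounded. By Lemma \ref{concentration}(iii) it is relatively compact, and its limit points solve \eqref{fixed_point}. Consequently, for $n$ large, all the solutions of \eqref{homotopy} lie in the open set $\bigcup_j\mathcal B^j$. By homotopy invariance, $I-\theta-K_n$ has degree $\pm1$ on each $\mathcal B^j$. Hence \eqref{fixed_point_n} has a solution $c^j_n$ in each $\mathcal B^j$, and none elsewhere. Any choice of such solutions satisfies $c^j_n\to c^j$, and (ii) follows from Lemma \ref{concentration}(iii).

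The same lemma shows that, for $n$ large, the flows of all the solutions of \eqref{fixed_point_n} in $\mathcal B^j$ are within $r$ of $B(c^{*,j})$. Under {\bf(H3)}, inequality \eqref{stability} shows that there is only one such flow, and hence only one solution. Finally, apply \eqref{stability} to $M=M^j_n$ and $M'=B_n(c^j)$. Since $B'_n$ is bounded and $F$ is Lipschitz,
$$
\|M^j_n-B_n(c^j)\|\le C\,\big\|B_n\big(\theta+F(B(c^j))\big)-B_n\big(\theta+F(B_n(c^j))\big)\big\|\le C\,\|B_n(c^j)-B(c^j)\|.
$$
As $m^j=B(c^j)$, this gives \eqref{cea}.
\end{proof}

\begin{remark}
{\rm(i)} By assertion {\rm(ii)}, the vanishing entropy term makes no selection among the equilibria of a generic game. By \eqref{cea}, the error on each equilibrium is controlled by the error of the scheme on one optimal control problem with a fixed cost.\smallskip\\
{\rm(ii)} The proof of Proposition \ref{dense} uses time dependent perturbations. The theorem applies to any regular game with time independent data, but we do not claim that regularity is generic within that smaller class.
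\end{remark}

\subsection{Fictitious play without monotonicity}

Given $\bar M_1\in\M_n$, the fictitious play procedure of \cite{HS} for $({\rm MFG}^\theta_n)$ reads
\begin{equation}\label{fictitious}
\bar M_{k+1}=\frac{k}{k+1}\bar M_k+\frac1{k+1}R^\theta_n(\bar M_k),\qquad k\ge1.
\end{equation}
Its linearization at an equilibrium with flow $M_n$ and cost $c_n$ is governed by $\Lambda_n:=B'_n(c_n)F'(M_n)$. The nonzero eigenvalues of $\Lambda_n$ are those of the Jacobian of $R^\theta_n$ on $\mes(\grid_n)^{N+1}$.

\begin{theorem}\label{fp}
Assume {\bf(H1)}--{\bf(H3)} and let $\theta$ be regular. Consider an equilibrium with flow $m$, cost $c$ and operator $\Lambda=L^cF'(m)$, and let $M_n\to m$ be given by Theorem \ref{main}.\smallskip\\
{\rm(i)} If a closed disc of $\mathbb C\setminus\{0\}$ has no eigenvalue of $\Lambda$ on its boundary, then for $n$ large it contains as many eigenvalues of $\Lambda_n$ as of $\Lambda$, counted with algebraic multiplicity.\smallskip\\
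{\rm(ii)} Suppose that the largest real part $\lambda_*$ of the spectrum of $\Lambda$ satisfies $\lambda_*<1$, and let $0<\alpha<1-\lambda_*$. There exist $r_0,C>0$ such that, for all $n$ large and all $\bar M_1\in\M_n$ with $\|\bar M_1-m\|\le r_0$,
$$
\|\bar M_k-M_n\|\le Ck^{-\alpha},\qquad\|\bar M_k-m\|\le C\big(k^{-\alpha}+\|B_n(c)-B(c)\|\big)\qquad\forall\;k\ge1.
$$
\end{theorem}
\begin{proof}
By Proposition \ref{response} and \eqref{commutator}, $E_n:=\Lambda_n-\Lambda\Pi_n$ tends to zero in norm. Since $\Lambda_n=\Lambda_n\Pi_n$, we have $\Lambda_n=(\Lambda+E_n)\Pi_n$. This operator has the same nonzero eigenvalues, with the same multiplicities, as $\Pi_n(\Lambda+E_n)$. The latter converges to $\Lambda$ in norm, because $\Lambda$ is compact. Its Riesz projection on the disc therefore converges in norm, and (i) follows.

For (ii), take $\alpha<\alpha'<1-\lambda_*$ and consider on $\Y$ the equivalent norm $|\mu|_\Lambda:=\sup_{t\ge0}e^{\alpha't}\|e^{t(\Lambda-I)}\mu\|$. For $s\in[0,1]$, the corresponding norm of $e^{s(\Lambda-I)}$ is at most $e^{-\alpha's}$, so that of $I+s(\Lambda-I)$ is at most $1-\alpha's+Cs^2$. Apply Lemma \ref{linearization} with $\eta$ small compared with $\alpha'-\alpha$. As long as $\|\bar M_k-m\|\le r$, relation \eqref{fictitious} gives
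$$
|\bar M_{k+1}-M_n|_\Lambda\le\Big(1-\frac{\alpha}{k+1}+\frac{C}{(k+1)^2}\Big)|\bar M_k-M_n|_\Lambda .
$$
The product of the first $k-1$ factors is at most $Ck^{-\alpha}$. If $r_0$ is small and $n$ is large, it follows by induction that the iterates stay within $r$ of $m$ and satisfy the first estimate. The second follows from \eqref{cea}.
\end{proof}

If instead $\lambda_*>1$, assertion (i) shows that $\Lambda_n-I$ has an eigenvalue with positive real part for $n$ large. The corresponding equilibrium is then linearly unstable for fictitious play on all fine grids.

\section{Spurious equilibria}\label{spurious}

We finally show that {\bf(H3)} cannot be weakened in Theorem \ref{main}(iii). When it fails, the grid overestimates the surface term in \eqref{Q} each time a shock passes through a grid point.

\begin{theorem}\label{sharp}
Let $d=1$ and suppose that the grids satisfy {\bf(H2)} but not {\bf(H3)}. Then there exist data satisfying {\bf(H1)} and a nonempty open set $\mathcal U\subseteq\X$ such that:\smallskip\\
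{\rm(i)} For every $\theta\in\mathcal U$, the game $({\rm MFG}^\theta)$ is regular and has exactly one equilibrium.\smallskip\\
{\rm(ii)} For every $\theta$ in a dense $G_\delta$ subset of $\mathcal U$, the game $({\rm MFG}^\theta_n)$ has at least three equilibria for infinitely many $n$.\smallskip\\
In particular, for these data there is no open and dense set of $\theta$ on which the two numbers of equilibria eventually agree.
\end{theorem}
\begin{proof}
Passing to a subsequence, we may assume that $h/\eps\to\alpha\in(0,+\infty]$. For $r>0$, the Poisson summation formula gives
$$
\mathsf S(r):=\frac r2\sum_{j\in\Z}\sech^2(jr)=1+2\sum_{k\ge1}\frac{\pi^2k/r}{\sinh(\pi^2k/r)}>1 .
$$
We set $\mathsf S(+\infty):=+\infty$.\smallskip

{\it Step 1: the continuous games.} Let $\ell(\dot\gamma)=T\dot\gamma^2/2$, so that the least kinetic cost from $x$ to $y$ is $(x-y)^2/2$. Let $\theta^*=(0,b^*)$, where $b^*\in C^4_b$ is nonnegative and $b^*(y)\ge(1-|y|)^2/2$ for $|y|\le1$, with equality for $1/4\le|y|\le3/4$. The point $x=0$ has exactly two minimizers. They end at $\pm1/2$, where $D\Xi^{\theta^*}=2$, so they are nondegenerate. Apply Lemma \ref{two_wells} with $1/2\in O_1$ and $-1/2\in O_2$, and write $w^c:=u^2-u^1$ for $c\in\W$. Near $0$ we have $w^{\theta^*}(x)=\frac14(x+1)^2-\frac14(x-1)^2=x$, and we shrink $V$ so that this holds on $V$.

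Let $\phi\in C^\infty_c(\R)$ satisfy $|\phi|\le1$, $\phi=1$ on $O_1$ and $\phi=-1$ on $O_2$, and set $\hat c:=(0,\phi/2)$. Since $u^i$ is the least action among the curves ending in $O_i$, we have $w^{\theta-s\hat c}=w^\theta+s$ when $\theta$ and $\theta-s\hat c$ are in $\W$. Fix $\varrho>0$ so small that $[-4\varrho,4\varrho]\subseteq V$ and that $\theta-s\hat c\in\W$ for $|s|\le2\varrho$ and $\theta$ near $\theta^*$. Let $m_0$ be an even continuous density, supported in $[-\varrho,\varrho]$ and maximal at $0$. Choose $\beta$ such that
\begin{equation}\label{beta}
1/\mathsf S(\alpha/2)<2\beta m_0(0)<1,
\end{equation}
which implies $0<\beta<\varrho$. We take
$$
f=0,\qquad g(x,m)=-\frac\beta2\,\phi(x)\int_\R\phi\,\d m .
$$
The solutions of \eqref{fixed_point} and \eqref{fixed_point_n} are the costs $\theta-s\hat c$ for which $s$ is a zero, respectively, of
$$
\Psi^\theta(s):=s-\beta\int_\R\phi\,\d B(\theta-s\hat c)(T)\qquad\mbox{and}\qquad\Psi^\theta_n(s):=s-\beta\int_\R\phi\,\d B_n(\theta-s\hat c)(T).
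$$
All these zeros lie in $[-\beta,\beta]$. As $\theta\to\theta^*$, we have $w^\theta\to w^{\theta^*}$ in $C^1(V)$. So, for $\theta$ near $\theta^*$ and $|s|\le2\varrho$, there is a unique $x_s\in V$ with $w^\theta(x_s)=-s$, and
$$
\Psi^\theta(s)=s-\beta\int_\R{\rm sign}(w^\theta+s)\,m_0\,\d x,\qquad(\Psi^\theta)'(s)=1-\frac{2\beta m_0(x_s)}{Dw^\theta(x_s)} .
$$
For $\theta=\theta^*$ we have $\Psi^{\theta^*}(0)=0$ and $x_s=-s$. By \eqref{beta} and continuity, there is an open ball $\mathcal U$ around $\theta^*$ with the following properties. For $\theta\in\mathcal U$, the derivative of $\Psi^\theta$ is positive on $[-2\varrho,2\varrho]$, so $\Psi^\theta$ has a unique zero $\bar s$. Moreover, with $\bar x:=x_{\bar s}$,
\begin{equation}\label{window}
\lambda:=\frac{2\beta m_0(\bar x)}{Dw^\theta(\bar x)}\in(0,1),\qquad\lambda\,\mathsf S\big(\alpha Dw^\theta(\bar x)/2\big)>1 .
\end{equation}
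The cost of the equilibrium is tame by Lemma \ref{two_wells}(i). The derivative of $K$ at this cost has rank one and nonzero eigenvalue $\lambda$. This proves (i).\smallskip

{\it Step 2: the finite games.} Fix $\theta\in\mathcal U$, and let $x_n$ be a grid point nearest to $\bar x$. Let $w_n(\cdot,s)$ be the function of Lemma \ref{two_wells}(ii) for the cost $\theta-s\hat c$. It is continuous in $s$ and converges to $w^\theta+s$ in $C^1(V)$, uniformly for $|s|\le2\varrho$. By the intermediate value theorem there are $s_n\to\bar s$ with $w_n(x_n,s_n)=0$. For every fixed $j\in\Z$ we then have
$$
w_n(x_n+jh,s_n)=jh\,\big(Dw^\theta(\bar x)+o(1)\big),\qquad M_{n,0}(x_n+jh)=h\,\big(m_0(\bar x)+o(1)\big).
$$
Denote by $\Var_x$ the variance for the optimal chain started at $x$, with cost $\theta-s_n\hat c$. By Lemmas \ref{concentration} and \ref{two_wells}, at $x=x_n+jh$,
$$
\Var_x\phi(X_N)=4\vartheta_n(x)(1-\vartheta_n(x))+o(1)=\sech^2\Big(\frac{w_n(x,s_n)}{2\eps}\Big)+o(1).
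$$
By \eqref{Bn_derivative}, which does not require {\bf(H3)},
$$
1-(\Psi^\theta_n)'(s_n)=\frac{\beta}{2\eps}\sum_{x\in\grid_n}M_{n,0}(x)\Var_x\phi(X_N).
$$
If $\alpha<+\infty$, Fatou's lemma shows that the lower limit of the right hand side is at least
$$
\frac{\alpha\beta}{2}\,m_0(\bar x)\sum_{j\in\Z}\sech^2\big(j\alpha Dw^\theta(\bar x)/2\big)=\lambda\,\mathsf S\big(\alpha Dw^\theta(\bar x)/2\big).
$$
If $\alpha=+\infty$, the term $x=x_n$ alone tends to $+\infty$. In both cases, \eqref{window} gives $(\Psi^\theta_n)'(s_n)<0$ for $n$ large.

Let $r_n:=\Psi^\theta_n(s_n)$. By Lemma \ref{concentration}(iii), $r_n\to\Psi^\theta(\bar s)=0$, so $\theta_n:=\theta-r_n\hat c$ converges to $\theta$. The function $\Psi^{\theta_n}_n=\Psi^\theta_n(\cdot+r_n)-r_n$ has a zero with negative derivative. Hence $\theta_n$ belongs to the open set
$$
\mathcal U_n:=\big\{\theta'\in\mathcal U\;\big|\;\Psi^{\theta'}_n(s)>0>\Psi^{\theta'}_n(s')\ \mbox{ for some }s<s'\big\}.
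$$
For $\theta'\in\mathcal U_n$ the function $\Psi^{\theta'}_n$ has at least three zeros, because it tends to $\pm\infty$ at $\pm\infty$. We have shown that $\bigcup_{n\ge k}\mathcal U_n$ is open and dense in $\mathcal U$ for every $k$. Baire's theorem gives (ii).
\end{proof}

\begin{remark}
Add to this example $d-1$ coordinates on which the costs do not depend, with $\ell=T|\cdot|^2/2$ and a product initial density. The Gibbs measures factorize, and the numbers of equilibria are unchanged. Thus, in every dimension and under {\bf(H2)}, assumption {\bf(H3)} is necessary and sufficient for the two numbers of equilibria to agree eventually in all regular games. The shocks of these product games are flat and aligned with the grid. We do not know whether, for $d\ge2$, a weaker condition suffices on a smaller open and dense set.
\end{remark}

\end{document}
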